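# An elementary proof of the existence theorems for pseudo-monotone set-valued equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Alleche and Rădulescu proved that strong and weak set-valued equilibrium problems are solvable when the bifunction is nonnegative on the diagonal, pseudo-monotone, explicitly convexly quasi-convex and coercive, with semicontinuity and hemicontinuity required only on the compact set of coerciveness. Their proofs rest on Ky Fan's lemma, an equivalent of Brouwer's fixed point theorem. We obtain both theorems, under the same hypotheses, from one self-contained argument that uses only compactness and basic properties of convex sets. In Hausdorff spaces, it also shows that the solution sets are convex without further assumptions. The application to coercive pseudo-monotone Browder variational inclusions follows, with upper demicontinuity from line segments in place of upper semicontinuity.

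**Keywords** Equilibrium problem · Set-valued mapping · Pseudo-monotonicity · Convex set · Variational inclusion

**Mathematics Subject Classification** 47J20 · 49J35 · 26E25 · 52A20

## 1 Introduction

Set-valued equilibrium problems provide a common framework for scalar equilibrium problems and multivalued variational inequalities. Let $C$ be a nonempty convex subset of a real Hausdorff topological vector space, and let $\Phi:C\times C\rightrightarrows\mathbb R\cup\{+\infty\}$ have nonempty values. The *strong* and *weak* problems are, respectively,

$$\text{find }x\in C\text{ such that }\Phi(x,y)\subset[0,+\infty]\quad\forall y\in C,\tag{Ssvep}$$

$$\text{find }x\in C\text{ such that }\Phi(x,y)\cap[0,+\infty]\ne\emptyset\quad\forall y\in C.\tag{Wsvep}$$

Bianchi and Schaible [7] treated single-valued pseudo-monotone bifunctions, and Alleche [1] confined the continuity assumptions to the set of coerciveness. The main results of Alleche and Rădulescu [2, Theorems 3.3 and 3.5] extend this theory to the two problems above. They are proved by two parallel arguments based on Ky Fan's lemma [9], and thus on Brouwer's theorem or Sperner's lemma. The later treatment of generalized monotone bifunctions in [8] also uses a fixed point theorem.

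For mappings with closed *convex* values, Ky Fan's lemma has an elementary proof, going back to Klee [11] and Berge [5]. Granas and Lassonde [10] developed this into a method for convex analysis and monotone variational inequalities, see also [4,12]. That is the work closest to ours. It does not apply directly here: the sets to which [2] applies Ky Fan's lemma need not be convex, and the sublevel sets of $\Phi$ need not be closed. Taking closures of the latter can introduce false solutions (Example 1).

Our objective is to prove both theorems of [2], under their original hypotheses, without any fixed point theorem or combinatorial substitute for one. The new step is a short descent on dimension, Proposition 3.2. We know of no earlier proof of these theorems that avoids such tools. A second simplification is that the same two sublevel sets serve for both problems, so the argument is needed only once.

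Section 2 recalls the definitions and introduces the two sublevel sets. Section 3 proves the existence theorems. Section 4 treats Browder variational inclusions.

## 2 Notations and preliminary results

We write $]x,y[\,=\{(1-t)x+ty\mid 0<t<1\}$. Unless stated otherwise, closures and neighborhoods are relative to $C$.

We use the following standard facts about a Euclidean space. The distance to a nonempty convex set is a continuous convex function. A convex set and its closure have the same interior. A convex set with empty interior lies in a hyperplane, and finitely many hyperplanes cannot cover a nonempty open set.

The definitions below, for $F:C\rightrightarrows\mathbb R\cup\{+\infty\}$, are those of [2].

### 2.1 Concepts of convexity

The mapping $F$ is *explicitly convexly quasi-convex* if it has both of the following properties.

1. *Convex quasi-convexity.* If $x\in\operatorname{conv}\{x_1,\dots,x_n\}$ and $z_i\in F(x_i)$, then some $z\in F(x)$ satisfies $z\le\max_i z_i$.
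2. *Semistrictness.* If $F(x_1)\ne F(x_2)$, $x\in\,]x_1,x_2[$ and $z_i\in F(x_i)$, then some $z\in F(x)$ satisfies $z<\max\{z_1,z_2\}$, and this maximum does not belong to $F(x)$.

We associate with $\Phi$ the sets

$$N(x)=\{y\in C\mid\Phi(x,y)\text{ contains a number}<0\},$$

$$M(x)=\{y\in C\mid\Phi(x,y)\text{ contains a number}\le0\}.$$

**Proposition 2.1** *Suppose that $\Phi(x,x)\subset[0,+\infty]$ and $\Phi(x,\cdot)$ is explicitly convexly quasi-convex, for every $x\in C$. Then, for every $x\in C$:*

**(A)** *$N(x)$ and $M(x)$ are convex, $N(x)\subset M(x)$, and $x\notin N(x)$;*

**(B)** *$x\notin\,]y,z[$ whenever $y\in N(x)$ and $z\in M(x)$.*

*Proof* Property (A) is immediate from convex quasi-convexity and the assumption on $\Phi(x,x)$. Suppose that $x\in\,]y,z[$ with $y\in N(x)$ and $z\in M(x)$. If $\Phi(x,y)=\Phi(x,z)$, then $z\in N(x)$, so $x\in N(x)$ by convexity. Otherwise semistrictness gives $x\in N(x)$. Both cases contradict (A). □

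### 2.2 Concepts of continuity

The mapping $F$ is *l-lower semicontinuous* at $x$ if, whenever $\lambda\in\mathbb R$ and $F(x)$ meets $]\lambda,+\infty]$, the same holds at all points near $x$. Replacing "meets" by "is contained in" defines *u-lower semicontinuity*.

It is *upper hemicontinuous* at $x$ if for each $y\in C$ there is a sequence $t_n\to0$ in $]0,1[$ with this property: for every $z\in F(x)$, there are $z_n\in F(x+t_n(y-x))$ with $z\ge\limsup_n z_n$. Replacing "every $z$" by "some $z$" defines *quasi-upper hemicontinuity*.

Each of these properties holds *on* a subset of $C$ if it holds at every point of that subset.

## 3 Existence of solutions in the pseudo-monotone case

We begin with the convex intersection lemma of Granas and Lassonde [10]. The proof is theirs, in essentially the form given in [12, Theorem 1].

**Lemma 3.1** *Let $D$ be a nonempty compact convex subset of a Euclidean space. Let $G(v)$, $v\in D$, be closed convex sets such that $\operatorname{conv}Y\subset\bigcup_{v\in Y}G(v)$ for every finite $Y\subset D$. Then some point of $D$ belongs to every $G(v)$.*

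*Proof* By compactness, it suffices to show that the sets $G(v)$, $v\in Y$, have a common point in $\operatorname{conv}Y$ for each nonempty finite $Y\subset D$. We use induction on $|Y|$, the case $|Y|=1$ being given.

Let $x$ minimize $\max_{v\in Y}\operatorname{dist}(\cdot,G(v))$ on $\operatorname{conv}Y$, and suppose that the minimum $m$ is positive. Choose $w\in Y$ with $x\in G(w)$. By induction, some $x'\in\operatorname{conv}Y$ belongs to all the other sets. The point $x+t(x'-x)$ is within $t\|x'-x\|$ of $G(w)$ and within $(1-t)m$ of each other set. For small $t>0$, this contradicts minimality. □

In the next two propositions, $N(x)$ and $M(x)$ are arbitrary subsets of $C$, possibly empty, satisfying (A) and (B). We put

$$P(y)=\{x\in C\mid y\notin N(x)\},$$

and express pseudo-monotonicity by the condition

**(C)** $P(y)\subset M(y)$ for every $y\in C$.

Let $D\subset C$ be a nonempty compact convex set of finite dimension, with affine hull $E$. For $x\in D$, let $R_D(x)$ be the set of those $y\in C$ such that, for all $v\in D$ near $x$,

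$$y\in N(v)\qquad\text{and}\qquad v+t(y-v)\in D\ \text{ for all sufficiently small }t>0.$$

The range of $t$ may depend on $v$. Thus $y$ improves on every point near $x$, in a direction that stays in $D$. (The first requirement is familiar from transfer continuity, see [14].) The definition gives at once:

- (i) $R_D(x)$ is a convex subset of $N(x)\cap E$;
- (ii) if $y\in R_D(x)$, then $y\in R_D(z)$ for all $z\in D$ near $x$;
- (iii) if $y\in D\setminus R_D(x)$, then $x\in\operatorname{cl}(P(y)\cap D)$.

For (iii), note that the second requirement is automatic when $y\in D$.

**Proposition 3.2** *Assume* (A)–(C). *Every nonempty finite-dimensional compact convex set $D\subset C$ contains a point $x$ with $R_D(x)=\emptyset$. In particular, $x\in\operatorname{cl}P(y)$ for every $y\in D$.*

*Proof* The last assertion follows from (iii). Let $D$ be a counterexample to the first, of least dimension. This dimension is positive by (i) and (A). Write $R=R_D$, and take interiors and closures in $E$. We shall show that

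$$T=\{x\in D\mid R(x)\text{ has empty interior}\}$$

is a counterexample of smaller dimension.

For $v\in D$, put $G(v)=\operatorname{cl}(M(v)\cap E)$. Since $R(v)\neq\emptyset$, there is $y\in N(v)\cap E$. By (B), no point $v+t(v-y)$ with $t>0$ belongs to $M(v)$. So $v$ is not interior to the convex set $M(v)\cap E$, and therefore

$$v\notin\operatorname{int}G(v)\qquad\forall v\in D.\tag{1}$$

If $Y\subset D$ is finite and $x\in\operatorname{conv}Y$, then (A) gives $v\in Y\setminus N(x)$, and (C) gives $x\in G(v)$. By Lemma 3.1, some $p\in D$ belongs to every $G(v)$.

*Claim. If $z\in D$ belongs to $W(z)=\operatorname{conv}(\{p\}\cup T\cup R(z))$, then $W(z)$ has empty interior. In particular, $z\in T$.*

Otherwise, there is a finite set $A\subset\{p\}\cup T\cup R(z)$ whose convex hull $Q$ contains $z$ and has nonempty interior. For small $t>0$, the set $Q_t=z+t(Q-z)$ lies in $Q\cap D$, and $A\cap R(z)\subset N(v)$ for every $v\in Q_t$. Each of the finitely many sets $R(x)$, $x\in A\cap T$, lies in a hyperplane. Choose $v\in\operatorname{int}Q_t$ outside all of them. Then $G(v)$ contains $p$, it contains $A\cap R(z)$ by (A), and it contains $A\cap T$ by (iii) and (C). Hence $Q\subset G(v)$, contrary to (1). This proves the claim.

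Taking $z=p$ shows that $T$ is nonempty and has empty interior. Taking $z\in\operatorname{conv}T$ shows that $T$ is convex. It is also closed: if $R(x)$ contains an affine basis of $E$, then so does $R(z)$ for $z\in D$ near $x$, by (ii). Thus $T$ is a nonempty compact convex set with $\dim T<\dim D$.

Finally, let $x\in T$ and choose $y\in R(x)$. By (ii), $y\in R(z)$ for all $z$ in an open neighborhood $U$ of $x$ in $D$. If $v\in U\cap T$ and $t>0$ is small, then $z=v+t(y-v)$ belongs to $U$, hence to $W(z)$, and hence to $T$. This says that $y\in R_T(x)$. So $T$ is a counterexample, contrary to the choice of $D$. □

The remaining step is Minty's line segment argument [13], used for bifunctions in [7] and, under a sign condition like (B), in [6].

**Proposition 3.3** *Assume* (A)–(C) *and the following condition:*

**(D)** *there are a compact set $K\subset C$ and $y_0\in C$ such that $P(y_0)\subset K$, and $K\cap\operatorname{cl}P(y)\subset M(y)$ for every $y\in C$.*

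*Then $S=\bigcap_{y\in C}M(y)$ is a nonempty compact convex subset of $K$, and*

$$]x,y[\ \subset P(y)\qquad\forall x\in S,\ \forall y\in C.\tag{2}$$

*Proof* If $x\in S$ and $v\in\,]x,y[$, then $x\in M(v)$, so $y\notin N(v)$ by (B). This proves (2), and consequently

$$S\subset\bigcap_{y\in C}\operatorname{cl}P(y)\subset\operatorname{cl}P(y_0)\subset K.$$

By (D), the first inclusion is an equality. Proposition 3.2, applied to convex hulls of finite sets, shows that the closed sets $\operatorname{cl}P(y)$ have the finite intersection property. One of them is compact, so $S$ is nonempty and compact. It is convex by (A). □

We return to the sets $N$ and $M$ associated with $\Phi$, for which

$$P(y)=\{x\in C\mid\Phi(x,y)\subset[0,+\infty]\}.$$

The next two results contain Theorems 3.3 and 3.5 of [2], respectively.

**Theorem 3.4** *Let $C$ be a nonempty convex subset of a real Hausdorff topological vector space, and let $\Phi:C\times C\rightrightarrows\mathbb R\cup\{+\infty\}$ have nonempty values. Assume that:*

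1. *$\Phi(x,x)\subset[0,+\infty]$ for every $x\in C$;*
2. *$\Phi$ is strongly pseudo-monotone: $\Phi(x,y)\subset[0,+\infty]$ implies $\Phi(y,x)\subset\,]-\infty,0]$;*
3. *$\Phi$ is explicitly convexly quasi-convex in its second variable;*
4. *there are a compact set $K\subset C$ and $y_0\in K$ such that $\Phi(x,y_0)$ meets $]-\infty,0[$ for every $x\in C\setminus K$;*
5. *$\Phi$ is l-lower semicontinuous in its second variable on $K$;*
6. *$\Phi$ is upper hemicontinuous in its first variable on $K$.*

*Then the solution set of* (Ssvep) *is nonempty, compact and convex.*

*Proof* Proposition 2.1 gives (A) and (B), assumption 2 gives (C), and assumption 4 gives $P(y_0)\subset K$. If $x\in K\setminus M(y)$, then $\Phi(y,u)$ meets $]0,+\infty]$ for all $u$ near $x$, by assumption 5. By assumption 2, no such $u$ lies in $P(y)$. Hence (D) holds, and Proposition 3.3 applies.

Every solution belongs to $S$ by assumption 2. Conversely, let $x\in S\subset K$ and $y\in C$. By (2), all values of $\Phi(\cdot,y)$ on $]x,y[$ lie in $[0,+\infty]$. By assumption 6, every element of $\Phi(x,y)$ is nonnegative. The solution set is therefore $S$. □

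**Theorem 3.5** *Let $C$ and $\Phi$ be as in the first sentence of Theorem 3.4. Assume that:*

1. *$\Phi(x,x)\subset[0,+\infty]$ for every $x\in C$;*
2. *$\Phi$ is weakly pseudo-monotone: if $\Phi(x,y)$ meets $[0,+\infty]$, then $\Phi(y,x)$ meets $]-\infty,0]$;*
3. *$\Phi$ is explicitly convexly quasi-convex in its second variable;*
4. *there are a compact set $K\subset C$ and $y_0\in K$ such that $\Phi(x,y_0)\subset\,]-\infty,0[$ for every $x\in C\setminus K$;*
5. *$\Phi$ is u-lower semicontinuous in its second variable on $K$;*
6. *$\Phi$ is quasi-upper hemicontinuous in its first variable on $K$.*

*Then the solution set of* (Wsvep) *is nonempty, compact and convex.*

*Proof* With the same $N$, $M$ and $P$, we have (A)–(C) and $P(y_0)\subset K$ as before. By assumption 5, each $x\in K\setminus M(y)$ has a neighborhood disjoint from $M(y)$, and hence from $P(y)$. So (D) holds.

Every solution belongs to $S$ by assumption 2. If $x\in S$ and $y\in C$, then (2) and assumption 6 give a nonnegative element of $\Phi(x,y)$. Again the solution set is $S$. □

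*Remark 1* In [2], $C$ is closed. Convexity of the solution set is obtained there when $K$ is convex and, for the strong problem, when $\Phi$ is also concavely quasi-convex in its second variable. None of these assumptions was needed above.

*Remark 2* The Hausdorff property is a standing convention in [2], although it is not repeated in the two theorems. Their conclusions hold without it. Give $E$ its Euclidean topology in Proposition 3.2, and put $S=K\cap\bigcap_yM(y)=K\cap\bigcap_y\operatorname{cl}P(y)$. Topological vector spaces are regular, so compactness of $K$ implies that $\operatorname{cl}\{x\}$ meets $K$ whenever $x\in\operatorname{cl}K$. Hence the sets $K\cap\operatorname{cl}P(y)$ still have the finite intersection property. The solution set is $S$, which is nonempty, compact, and convex if $K$ is convex.

The following example shows why Lemma 3.1 has to be supplemented by the descent.

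*Example 1* Let $C=[0,1]^2$, $y_0=(1,0)$ and $K=\{y_0\}$. Define a convex function on $C$ by $h(a,0)=1-a$ and $h(a,b)=0$ for $b>0$. For $x=(a,b)$ and $y=(a',b')$, put

$$\Phi(x,y)=\begin{cases}\{b(b'-b)\}&\text{if }b>0,\\ \{h(y)-h(x)\}&\text{if }b=0.\end{cases}$$

This bifunction vanishes on the diagonal. In its second variable it is convex, and continuous at $y_0$. If exactly one of $x,y$ lies on the bottom edge, then $\Phi(x,y)$ and $\Phi(y,x)$ are both nonpositive. Otherwise they have opposite signs or both vanish. Also, $\Phi(x,y_0)$ is negative for $x\neq y_0$, and $\Phi(\cdot,y)$ is upper semicontinuous at $y_0$ as a real function. Thus Theorem 3.4 applies, and $y_0$ is the only solution. However, $\bigcap_y\operatorname{cl}M(y)$ is the whole bottom edge.

## 4 Browder variational inclusions

Let $C$ be a nonempty convex subset of a real normed space $X$, and let $F:C\rightrightarrows X^*$ have nonempty values. The operator $F$ is *pseudo-monotone* if, for all $x,y\in C$, $x^*\in F(x)$ and $y^*\in F(y)$,

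$$\langle x^*,y-x\rangle\ge0\ \Longrightarrow\ \langle y^*,x-y\rangle\le0.$$

It is *upper demicontinuous from line segments* at $x$ if, for each $y\in C$, every weak\* open half-space containing $F(x)$ also contains $F(x+t(y-x))$ for all small $t>0$. Upper semicontinuity from line segments requires the same of every weak\* open set.

**Theorem 4.1** *With $C$ and $F$ as above, assume that:*

1. *$F$ is pseudo-monotone;*
2. *there are a weakly compact set $K\subset C$ and $y_0\in K$ such that $\langle x^*,y_0-x\rangle<0$ for all $x\in C\setminus K$ and $x^*\in F(x)$;*
3. *$F$ is upper demicontinuous from line segments at every point of $K$.*

*Then the points $x\in C$ such that*

$$\forall y\in C\quad\exists x^*\in F(x):\quad\langle x^*,y-x\rangle\ge0$$

*form a nonempty, convex and weakly compact subset of $K$.*

*Proof* Give $X$ the weak topology, and put

$$N(x)=\{y\in C\mid\langle x^*,y-x\rangle<0\ \ \forall x^*\in F(x)\},$$

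$$M(x)=\{y\in C\mid\langle x^*,y-x\rangle\le0\ \ \forall x^*\in F(x)\}.$$

Linearity gives (A) and (B), and assumption 1 gives (C). Each $M(y)$ is closed in $C$, so assumption 2 gives (D).

The solutions are the points with $N(x)=\emptyset$, and they lie in $S$ by (C). Conversely, suppose that $x\in S$ and $y\in N(x)$. Then $F(x)$ lies in the half-space $\{u\in X^*\mid\langle u,y-x\rangle<0\}$. By assumption 3, so does $F(v)$ for $v=x+t(y-x)$ and small $t>0$. Since $y-v=(1-t)(y-x)$, we get $y\in N(v)$, contrary to (2). Thus the solution set is $S$, and Proposition 3.3 gives the conclusion. □

*Remark 3* This contains [2, Theorem 4.1], without its assumptions of weak\* compact values and bounded images of segments. It also answers affirmatively the question on upper demicontinuity at the end of [2, Section 4]. The last step of the proof is a standard sign argument, close to the use of upper sign-continuity in [3].

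## 5 Conclusion

Under the hypotheses of either existence theorem of [2], in a Hausdorff space, the solution set is the intersection of the convex sets $M(y)$. A nearest-point argument and a descent on dimension show that this intersection is nonempty. The two theorems therefore need no more than elementary convexity and compactness, even though continuity is assumed only on a possibly nonconvex set of coerciveness.
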